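# Polynomial Time Learnability of Deterministic Pushdown Translations of Bounded Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the learning of string translations from a minimally adequate teacher. The targets are the translations computed by deterministic pushdown transducers. The degree of such a machine is the largest number of states in which a given stack symbol can be popped, starting from a given state. For every fixed degree, we give a deterministic algorithm that learns these translations in polynomial time, with efficiently evaluable elementary formal systems as conjectures. A membership query only tells whether a proposed pair of strings belongs to the translation. The learner cannot ask for the output of an input, nor whether an input has an output, and it sees neither the stack nor the alignment of the two strings.

## 1 Introduction

A translation is a binary relation on strings. We ask which translations can be identified in polynomial time from membership and equivalence queries.

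Sugimoto and Ishizaka [13] described translations by elementary formal systems (translation EFS's, or TEFS's). They learned the deterministic right linear ones in time $O(k^4mn^3)$, for $k$ letters, $n$ predicates and counterexamples of length $m$. These DR-translations preserve length and are regular languages over pairs of letters, as studied by Angluin [1]. They proposed two extensions: translations between strings of different lengths, and translations over larger classes of languages.

The two extensions have been studied separately. For different lengths, Yokomori [15] learned deterministic two-tape finite automata, using nondeterministic conjectures. Vilar [14] learned subsequential transducers from a teacher who returns the translation of any given input. Both classes are finite-state. For larger classes of languages, Ishizaka [6] learned simple deterministic languages, using general context-free conjectures. Mathew, Penelle and Sreejith [9] learned deterministic one-counter languages from minimal counterexamples. Neither result involves outputs.

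We make both extensions at once, with the membership queries of [13]. We show that the translation of a deterministic pushdown transducer of size $n$ and degree at most $s$ is learnable in time $(n+m+s)^{O(s^3)}$ (Theorem 12). The notion of degree goes back to Harrison and Havel [4]. Every deterministic pushdown transducer has a degree, which is at most its number of states. Degree one already includes subsequential functions, simple deterministic languages, string reversal and, over pairs of letters, DR-translations. As in [6, 15], the conjectures come from a larger class than the targets. We know of no published polynomial time algorithm for these pushdown translations.

The algorithm invents tests that recognize when a stack symbol has been popped, and learns to predict the values on which these tests depend. It uses several earlier ideas:

- Shapiro's contradiction backtracing [11] locates errors.
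- Minimal suffixes expose the end of a constituent, as in [6]. Kanazawa and Yoshinaka [7] also describe hidden nonterminals by Boolean and regular combinations of membership queries.
- Bounding successive corrections by the number of exit states is suggested by Sénizergues's elimination argument [10].
- The weights follow Littlestone's Winnow [8], and the subspaces follow the closure method of Helmbold, Sloan and Warmuth [5].

## 2 Preliminaries

We write $\mathrm{Pref}$, $\mathrm{Suf}$ and $\mathrm{Fact}$ for sets of prefixes, suffixes and factors, including $\varepsilon$. The truth value of a statement $P$ is $[P]\in\{0,1\}$. Output words are also regarded as elements of the free group on the output alphabet. For a partial function $f$, the statement $f(w)=Y$ is false if $f(w)$ is undefined.

### 2.1 Pushdown transducers and TEFS's

Let $\Sigma$ and $\Delta$ be the input and output alphabets. Put $A=\Sigma\cup\{\dashv\}$, where $\dashv$ is an end marker.

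A *deterministic pushdown transducer* $M$ has finitely many states and stack symbols. A *mode* is a pair $jX$ of a state and a stack symbol, and one mode is initial. A move $jX\xrightarrow{a/\beta}j'\xi$ reads $a$, writes $\beta\in\Delta^*$, enters $j'$ and replaces the top symbol $X$ by $\xi$. We use the usual normal form, with two kinds of modes.

1. An *erasing* mode has exactly one move, of the form $jX\xrightarrow{\varepsilon/\beta}j'$.
2. A *reading* mode has, for each $a\in A$, at most one move $jX\xrightarrow{a/\beta}j'\xi$, where $|\xi|\le2$, and has no other moves.

The machine accepts by empty stack, and accepts only words in $\Sigma^*{\dashv}$. Let $f(w)$ be its output on an accepted word $w$. For other words $f(w)$ is undefined. The *DP-translation* of $M$ is
$$T(M)=\{(w,Y)\mid f(w{\dashv})=Y\}.$$
The *size* $n$ of $M$ is the maximum of $|A|$, $|\Delta|$, the number of modes and the output lengths of the moves.

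A TEFS is a finite set of definite clauses over string patterns with a binary start predicate $q_0$. Its translation is the extension of $q_0$ in the least Herbrand model [13]. The standard triple construction defines $T(M)$ by a TEFS. For example, a move $jX\xrightarrow{a/\beta}j'X_1X_2$ gives the clauses
$$[jXj_2](ax_1x_2,\beta y_1y_2)\leftarrow[j'X_1j_1](x_1,y_1),\ [j_1X_2j_2](x_2,y_2),$$
with $a$ omitted if it is the end marker.

### 2.2 Contexts and exits

Suppose $M$ reads $u$ without blocking and then makes all available erasing moves. We denote the resulting configuration by $\mathrm{conf}(u)$, and the output so far by $\alpha_u$. If $\mathrm{conf}(u)=jX\gamma$, then $\tau=jX$ is a reading mode and we call $u$ a *$\tau$-context*.

Start $M$ in a reading mode $\tau$, with only its one symbol on the stack. Let $E_{\tau,j}$ be the set of words $x$ on which it empties the stack in state $j$, and let $o(x)$ be the output of this run. These *exit words* are nonempty. A word is *open* for $\tau$ if none of its prefixes is an exit word. A state $j$ is an *exit* of $\tau$ if $E_{\tau,j}\ne\emptyset$. The *degree* of $M$ is the largest number of exits of a reading mode.

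For a $\tau$-context $u$ with stack $X\gamma$, let $e^u_j(y)$ be the output of the accepting run on $y$ from $j\gamma$, if there is one.

**Proposition 1.** *Let $u$ be a $\tau$-context.*

1. *If $t$ is open, then $f(ut)$ is undefined.*
2. *For $x\in E_{\tau,j}$, the configuration $\mathrm{conf}(ux)$ depends only on $u$ and $j$, and $f(uxy)=\alpha_u\,o(x)\,e^u_j(y)$ as partial functions of $y$.*
3. *If $\mathrm{conf}(d)=\mathrm{conf}(d')$, then $\alpha_d^{-1}f(dy)=\alpha_{d'}^{-1}f(d'y)$ as partial functions of $y$.*
4. *If $f(w)$ is defined, then $|f(w)|\le n(2|w|+1)$.*

**Proof.** A run does not consult $\gamma$ until everything above it has been removed. Together with determinism, this gives 1–3. A run on $w$ has $|w|$ reading moves and at most $|w|+1$ erasing moves, which gives 4. □

A DR-translation is obtained by reading pairs of letters, writing nothing, and keeping the current predicate as the only stack symbol. This machine has one state.

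### 2.3 Types of queries

A *membership query* asks whether $(w,Y)\in T(M)$. It lets the learner decide any statement $f(w)=Y$, since the statement is false unless $w\in\Sigma^*{\dashv}$ and $Y\in\Delta^*$.

An *equivalence query* presents a TEFS. The teacher either confirms that it defines $T(M)$ or returns an arbitrary pair in the symmetric difference. The length of a counterexample is the total length of its strings, counting the end marker.

Our conjectures will be polynomial time programs computing partial functions. Such a program is converted to a TEFS in polynomial time by the standard simulation of Turing machines, using auxiliary constant symbols [3, 12]. Each machine state becomes a predicate whose arguments include the tape contents on the two sides of the head.

The learner knows the alphabets and an upper bound $s\ge1$ on the degree. It does not know $n$.

## 3 A learning algorithm

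The algorithm uses a parameter $g\ge s$, which it doubles until learning succeeds. Put $L=g(gs+1)$. For each $g$, it maintains three finite, growing *pools*, all containing $\varepsilon$:

- a set $U\subseteq A^*$;
- a factor-closed set $W\subseteq A^*$;
- a factor-closed set $O\subseteq\Delta^*$.

The set $\Omega=(O\cup O^{-1})^5$ consists of the products of at most five words of $O$ and their inverses.

### 3.1 Tests

A *list* $\mathcal T=(T_1,\dots,T_h)$ is a sequence of *tests*. Each test $T_i$ defines a partial function from $A^*$ to $\Delta^*$. It also carries a *tail* $\beta_i\in\Delta^*$ and an integer *reach* $r_i$, where $0\le r_1\le\dots\le r_h$. The intention is that $T_i$ takes the value $o(x)\beta_i$ on the exit words $x$ of one exit.

A test can only use outputs that the learner is able to guess. We say that $T_i$ is *visible at $w$ from $Y$* if
$$T_i(w)\in\mathrm{Pref}(Y)\,\mathrm{Suf}(\beta_i).$$
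For $0\le k\le h$, the triple $(x,y,k)$ is *$r$-clear for $Y$* if there are no $i$ and $y'\in\mathrm{Pref}(y)$ such that

- $|y'|+r_i\le r$,
- $y'\ne y$ or $i>k$, and
- $T_i$ is visible at $xy'$ from $Y$.

A list is built by appending tests one at a time. A new test $T$ of reach $r$ has one of the following two forms, in which clearness refers to the preceding tests.

**First kind.** The parameters are $u,y\in A^*$ and $\alpha\in\Delta^*$, with $|y|\le r$. For $Y\in\Delta^*$, we put $T(x)=Y$ if
$$f(uxy)=\alpha Y\quad\text{and}\quad(x,y,0)\text{ is $r$-clear for }Y.$$

**Second kind.** The parameters are an index $1\le k\le h$, words $u,y,z\in A^*$ and $\alpha\in\Delta^*$, a group element $\omega$ and a bit $c$. We require $|y|+\max(r_k,|z|)\le r$. We put $T(x)=Y$ if
$$T_k(xy)=Y,\qquad(x,y,k)\text{ is $r$-clear for }Y,\qquad[f(uxyz)=\alpha Y\omega]=c.$$

A test is *admissible* if $u\in U$, its word $y$ or $yz$ lies in $W$, its constants $\alpha,\omega$ lie in $\Omega$, its tail lies in $O$, and $r\le L$. By induction on $i$, a list of admissible tests has two properties:

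- $T_i(x)$ depends only on values $f(uxz)$ with $u\in U$, $z\in W^i$ and $|z|\le r_i$.
- If $T_i(x)=Y$, then one of these values is $\alpha Y$ for some $\alpha\in\Omega\cap\Delta^*$. We call that value the *anchor*.

Fix a reading mode $\tau$. A test is *faithful* if its word $u$ is a $\tau$-context and $\alpha=\alpha_u$.

**Lemma 2.** *Consider a list of faithful tests, an exit $j$ and a word $w$. For each $i$, either $T_i(xw)$ is undefined for all $x\in E_{\tau,j}$, or there is $\eta\in\Delta^*$ such that $T_i(xw)=o(x)\eta$ for all $x\in E_{\tau,j}$.*

**Proof.** For words $o,\eta,\eta',\beta$ we have
$$o\eta\in\mathrm{Pref}(o\eta')\,\mathrm{Suf}(\beta)\iff\eta\in\mathrm{Pref}(\eta')\,\mathrm{Suf}(\beta).\tag{1}$$
The implication from right to left is immediate. For the converse, cancel $o$ if the chosen prefix has length at least $|o|$. Otherwise $\eta$ is itself a suffix of $\beta$.

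Now use induction on $i$. By Proposition 1 and the induction hypothesis, the candidate value of $T_i(xw)$ is either always undefined or of the form $o(x)\eta$, with $\eta$ independent of $x$. The same holds for every earlier test that is consulted. Clearness is independent of $x$ by (1). The comparison in a test of the second kind is independent of $x$ after cancelling $\alpha_uo(x)$. □

A *$\tau$-list* is a list of faithful tests, together with exits $j_1,\dots,j_h$, satisfying the following conditions.

- **(L1)** $T_i(x)=o(x)\beta_i$ for all $x\in E_{\tau,j_i}$.
- **(L2)** Every test of the second kind satisfies $c\ne[e^u_{j_k}(z)=\beta_k\omega]$.

Thus a test of the second kind recognizes words that pass $T_k$ but behave differently from the exit $j_k$.

**Lemma 3.** *A $\tau$-list has at most $s$ tests.*

**Proof.** Let $x\in E_{\tau,j_i}$. We show that $T_l(x)$ is undefined for all $l>i$. By (L1), the exits $j_1,\dots,j_h$ are then distinct.

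Suppose not, and take the least $l>i$ for which $Y=T_l(x)$ is defined. By Lemma 2, $o(x)$ is a prefix of $Y$. Hence $T_i$ is visible at $x$ from $Y$. Since $r_i\le r_l$, clearness forces $T_l$ to be of the second kind, with $y=\varepsilon$ and $k\ge i$. Then $T_k(x)$ is defined, so $k=i$ by the choice of $l$. Therefore
$$c=[f(uxz)=\alpha_uo(x)\beta_i\omega]=[e^u_{j_i}(z)=\beta_i\omega],$$
contrary to (L2). □

The *profile* of a $\tau$-list is the $s$-tuple $(r_1,\dots,r_h,\infty,\dots,\infty)$. Profiles are ordered lexicographically.

**Lemma 4.** *Let $\mathcal T$ be an admissible $\tau$-list. There is an admissible $\tau$-list of smaller profile in each of the following cases.*

1. *$T_l(x)\in O$ for some $l$ and some open word $x$.*
2. *Some faithful admissible test $T$ of reach $r$, built on the tests of $\mathcal T$ of reach at most $r$ and satisfying (L2), has $T(x)\in O$ for an open word or exit word $x$.*

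**Proof.** We prove case 1 by induction on $l$, with $T=T_l$ and $r=r_l$. The same argument then gives case 2. Let $Y=T(x)$, and let $y$ be the parameter of $T$.

Suppose $xy$ is open. By Proposition 1, $T$ is of the second kind. So $T_k(xy)=Y$ for an earlier test $T_k$, and case 1 applies to that test.

Otherwise write $y=y_1y_2$ with $xy_1\in E_{\tau,j}$, and put $r'=r-|y_1|$. Keep the tests of $\mathcal T$ of reach at most $r'$. In case 1 they all precede $T_l$, because $y_1\ne\varepsilon$. Append the test $T'$ obtained from $T$ by replacing $y,r$ with $y_2,r'$.

The conditions for $T'(xy_1)=Y$ are among the conditions for $T(x)=Y$, so they hold. By Lemma 2, $Y=o(xy_1)\beta'$ for a word $\beta'$, and $T'$ satisfies (L1) with exit $j$ and tail $\beta'$. This tail is a suffix of $Y$ and so lies in $O$. Condition (L2) is inherited.

We have obtained an admissible $\tau$-list, of length at most $s$ by Lemma 3. At the position of $T'$, its profile has $r'$ where the old profile had a larger entry. □

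### 3.2 A learning algorithm for DP-translations

The learner cannot tell which lists are $\tau$-lists. It lets all admissible lists compete, and predicts all the values of $f$ that they use.

The algorithm works in *passes*. A pass has a *level* $\ell$, and $U,W$ stay fixed until its end. Let $V=\{v\in W^s\mid |v|\le\ell\}$. For each $(u_0,v)\in UW\times V$, there is a *predictor* for the function $t\mapsto f(u_0tv)$. It holds:

- sets $P\subseteq D\subseteq A^*$, initially $\{u_0\}$;
- a sample $S\subseteq A^*$, initially empty;
- a set $J\subseteq O$, initially $\{\varepsilon\}$;
- weighted rules, described below.

Each predictor works in *stages*. At the start of a stage it fixes the index set
$$I=P\times(J\cup J^{-1})^2\times(J\cup J^{-1})^2.$$

**The conjecture.** On input $w$, we fill a table in order of increasing $|t|$. For every predictor, every $d\in D$ and every factor $t$ of $w$, the table has an entry $\mathrm{val}(d,t)$. The entry is either undefined or a guess at $f(dtv)$. The conjectured value of $f(w)$ is the entry $\mathrm{val}(\varepsilon,w)$ of the predictor $(\varepsilon,\varepsilon)$.

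Let $\mathcal T$ be an admissible list of at most $s$ tests, all of reach at most $\ell$, and let $x\in W$. We compute $\hat T_i(xt)$ by the definition of $T_i(xt)$, replacing each $f(uxtz)$ with the entry $\mathrm{val}(ux,t)$ of the predictor $(ux,z)$. Write $t=yz$, where $y$ is the shortest prefix for which some $\hat T_k(xy)$ is defined. With the largest such $k$, put
$$\mathrm{scan}_{\mathcal T}(x;t)=(z,k,\hat T_k(xy)).$$
If there is no such prefix, the result is $\bot$.

A predictor has all rules of the following forms. Here $d,d'\in D$, $a\in A$, $x\in W$, $q\in P$, $\alpha,\omega\in\Omega$, and $\mathcal T$ is a list as above.

1. A *constant rule* $(d,t,\omega)$, with $|t|\le1$, proposes $\omega$ at the entry $(d,t)$.

2. A *cut rule* $(d,a,\mathcal T,x,d',\alpha,\omega)$ acts at entries $(d,at)$ with $t\ne\varepsilon$. Consider each suffix $t_2$ of $t$ such that $\mathrm{val}(d',t_2)$ is defined and, for the same $z$ and $k$,
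$$\mathrm{scan}_{\mathcal T}(\varepsilon;t)=(z,k,Y_1),\qquad\mathrm{scan}_{\mathcal T}(x;t_2)=(z,k,Y_2).$$
The rule proposes $\alpha Y_1Y_2^{-1}\omega\,\mathrm{val}(d',t_2)$.

3. A *copy rule* $(d,a,\mathcal T,q,\alpha,\omega)$ holds a subspace $K\subseteq\mathbb F_2^I$, initially zero. It acts at entries $(d,at)$ such that $t\ne\varepsilon$, $\mathrm{scan}_{\mathcal T}(\varepsilon;t)=\bot$ and $R=\mathrm{val}(q,t)$ is defined. It forms the vector
$$\phi(t)=\big([\mathrm{val}(p,t)=\alpha'R\omega']\big)_{(p,\alpha',\omega')\in I}.$$
If $\phi(t)\notin K$, it proposes $\alpha R\omega$. Otherwise it is *blocked*.

Every rule starts with weight $2^{-g}$, including rules created when $D$ or $O$ grows. A proposal at $(d,t)$ is ignored unless it is a word of $\Delta^*$ of length at most $g(2|dtv|+1)$. The entry takes the lexicographically first word whose proposing rules have total weight at least $1$. If there is no such word, the entry is undefined.

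There are two kinds of *faults*. A *wrong fault* is a defined entry with an incorrect value. A *missing fault* is an undefined entry $(p,t)$ with $p\in P$, together with the known value $Y=f(ptv)$.

**Algorithm 1: A learning algorithm for DP-translations**

**Given:** A minimally adequate teacher and the degree bound $s$.

**Output:** A TEFS defining $T(M)$.

**Procedure:** For $g=2s,4s,8s,\dots$, set $U=W=O=\{\varepsilon\}$ and perform $g((L+2)^s+s)+1$ *rounds*. A round consists of one pass at each level $\ell=0,g,2g,\dots,g^2s$. A pass is as follows.

1. Create fresh predictors.
2. Until some predictor overflows, make equivalence queries with the current conjecture. On *yes*, output it and halt. On a counterexample, call **locate_fault** and then **repair**.
3. For the predictor $(u_0,v)$ that overflowed, add $D\cup DA$ to $U$ and add $\mathrm{Fact}(Sv)$ to $W$.
4. Using membership queries, repeat the following until $O$ no longer changes: if $w\in UW^{s+1}$ and $f(w)\in\Omega^3$, add $\mathrm{Fact}(f(w))$ to $O$.

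Abandon the current $g$ at once if a counterexample is longer than $g$, or if the number of rules exceeds $2^g$.

**locate_fault**

1. Compute the table for the input word of the counterexample. Check every defined entry by a membership query, and add the factors of all correct values to $O$.
2. If there is a wrong fault, choose one with shortest $t$. Otherwise the counterexample is positive and gives a missing fault. Choose that fault and add the factors of its output to $O$.
3. Search all predictors for a missing fault whose word is a proper factor of $t$ and whose output lies in $\Omega^3$. If one exists, choose it instead, add the factors of its output to $O$, and repeat this step.

**repair** (applied to the predictor of the chosen fault, using the table just computed)

1. Add the word $t$ of the fault to $S$.
2. At a wrong fault, consider the rules that proposed the wrong value. Give the constant and cut rules among them weight $0$. Each copy rule among them enlarges $K$ by the vector it formed.
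3. At a missing fault $(p,t,Y)$, do the following.
   - Double, once, the weight of each rule that proposes the correct value at some undefined entry $(d,y)$ with $y\in\mathrm{Suf}(t)$. Correctness is checked by membership queries, and newly created rules take part.
   - Add $p\,\mathrm{Pref}(t)$ to $D$.
   - Add to $J$ the factors of $Y$ and of all defined entries $\mathrm{val}(q,y)$, for $q\in P$ and proper suffixes $y$ of $t$.
   - Charge the fault to $p$.
4. If more than $B(p)=4g^3s(\ell+1)(|p|+3)$ faults have been charged to $p$ in this stage, end the stage. Add $p\,\mathrm{Pref}(t')$ to $P$ for the word $t'$ of each of those faults. Reset this predictor's weights, subspaces and charges.
5. The predictor *overflows* when it has completed more than $g(s\ell+(s\ell)^2)$ stages.

### 3.3 Correctness of the algorithm

When **locate_fault** returns a fault with word $t$, the following hold on all proper factors of $t$, in every predictor.

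- **(C1)** Every defined entry is correct and lies in $O$.
- **(C2)** An entry $(p,t')$ with $p\in P$ is defined whenever its true value lies in $\Omega^3$.

**Lemma 5.** *At a returned fault, consider any evaluation $\hat T_i(w)$ that uses entries on a proper factor of the fault's word.*

1. *If $\hat T_i(w)$ is defined, then it equals $T_i(w)$ and lies in $O$.*
2. *If $T_i(w)\in O^2$, then $\hat T_i(w)$ is defined.*

*In particular, if a scan on such a factor gives $\mathrm{scan}_{\mathcal T}(x;yz)=(z,k,Y)$, then $(x,y,k)$ is $r$-clear for $Y$ for every $r$.*

**Proof.** Use induction on $i$. For a candidate value $Y\in O$, every visible value of an earlier test lies in $O^2$. Hence clearness is computed correctly. The comparison with $\alpha Y\omega\in\Omega^3$ is computed correctly by (C1) and (C2).

A computed candidate is the true candidate and lies in $O$. This follows from (C1) for the first kind, and by induction for the second. Conversely, a true candidate in $O^2$ is computed. This follows from (C2) for the first kind, and by induction for the second.

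This proves 1 and 2. A test violating the asserted clearness would be computed by 2, and the scan would have preferred it. □

Assume from now on that $g\ge n$. Call $(\tau,j)$ *represented* if there is $x\in W\cap E_{\tau,j}$ with $o(x)\in O$. We say that *progress* occurs when a new pair becomes represented, or when the least profile of an admissible $\tau$-list decreases for some $\tau$. Since the pools only grow, progress occurs at most
$$n\big((L+2)^s+s\big)\tag{2}$$
times for this $g$.

We shall show that every completed round makes progress. **In Lemmas 6–9, suppose that some completed round makes none.**

At the start of that round, fix an admissible $\tau$-list of least profile for each reading mode $\tau$. Also fix a witness $x_{\tau,j}$ for each represented pair. The lists contain at most $ns\le gs$ tests in total, and there are $gs+1$ levels. Hence there is a level $\ell$ such that none of these tests has reach in $(\ell,\ell+g]$.

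Consider the pass at this level, and let $(u_0,v)$ be the predictor that overflows. All faults below belong to this predictor. Let $\mathcal T_\tau$ consist of the chosen tests of reach at most $\ell$. Write $U',W',O',\Omega'$ for the sets at the end of the pass, and $S$ for the final sample.

**Lemma 6.** *Let $u\in U'$ be a $\tau$-context with $\alpha_u\in\Omega'$. Let $t\in\mathrm{Suf}(S)$ and $r=|t|+\ell$. The list $\mathcal T_\tau$ has the following properties.*

1. *If $T_k(w)\in O'$, then $w$ is not open.*
2. *If $f(utv)=\alpha_uZ$ with $Z\in O'$, then $(\varepsilon,tv,0)$ is not $r$-clear for $Z$.*
3. *Let $x$ be $\varepsilon$ or an exit word, let $tv=yz$, and let $|y|+r_k\le r$. If $T_k(xy)=Y\in O'$ and $(x,y,k)$ is $r$-clear for $Y$, then for all $\eta\in\Omega'$,*
$$f(uxtv)=\alpha_uY\eta\iff e^u_{j_k}(z)=\beta_k\eta.$$

**Proof.** A violation of 1 gives progress by Lemma 4(1).

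We have $tv\in W'$ and $|tv|\le r\le\ell+g\le L$. By the choice of $\ell$, the chosen tests of reach at most $r$ are exactly those of $\mathcal T_\tau$.

If 2 fails, the test of the first kind with parameters $u,tv,\alpha_u$ and reach $r$ takes the value $Z$ at the open word $\varepsilon$.

If 3 fails, put $c=[f(uxtv)=\alpha_uY\eta]$. The test of the second kind with parameters $k,u,y,z,\alpha_u,\eta,c$ and reach $r$ satisfies (L2) and takes the value $Y$ at $x$.

Give either test the tail $\varepsilon$. In both cases Lemma 4(2) gives progress. □

A *class* of $\tau$ is a pair $\kappa=(k,z)$, where $k$ indexes a test of $\mathcal T_\tau$ and $z$ is a proper suffix of $v$. There are at most $s\ell$ classes. Write $e^u(\kappa)=e^u_{j_k}(z)$.

**Lemma 7.** *Let $u,t$ be as in Lemma 6, and let $f(utv)=\alpha_uZ$ with $Z\in O'$. Suppose that no test of $\mathcal T_\tau$ is visible from $Z$ at a prefix of $t$. Then there are a class $\kappa=(k,z)$ and a word $Y\in O'$ such that*
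$$Y\in\mathrm{Pref}(Z)\,\mathrm{Suf}(\beta_k),\qquad e^u(\kappa)=\beta_kY^{-1}Z\in\mathrm{Pref}(\beta_k)\,\mathrm{Suf}(Z).\tag{3}$$
*Moreover, for every $\tau$-context $u'\in U'$ with $\alpha_{u'}\in\Omega'$ and every $\eta\in\Omega'$,*
$$f(u'tv)=\alpha_{u'}Y\eta\iff e^{u'}(\kappa)=\beta_k\eta.\tag{4}$$

**Proof.** Suppose that a test is visible at a prefix of $tv$ from a word of $O'$. Its anchor then lies in $(\Omega')^3$, and is the value of $f$ on a word of $U'(W')^{s+1}$. By step 4 of the pass, the value of the test lies in $O'$.

Put $r=|t|+\ell$. By this observation and Lemma 6(2), there are $y\in\mathrm{Pref}(tv)$ and $k$ with $|y|+r_k\le r$ and $Y=T_k(y)\in O'$. Choose $y$ shortest and then $k$ largest. By the same observation, $(\varepsilon,y,k)$ is $r$-clear for $Y$. Write $tv=yz$. Lemma 6(3) gives (4).

Taking $u'=u$ and $\eta=Y^{-1}Z$ shows that $e=e^u_{j_k}(z)$ is defined and that $Y\beta_k^{-1}=Ze^{-1}$. Remove longest common suffixes, writing
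$$Y=Y_0\sigma,\quad\beta_k=\beta_0\sigma,\qquad Z=Z_0\sigma',\quad e=e_0\sigma'.$$
The words $Y_0\beta_0^{-1}$ and $Z_0e_0^{-1}$ are reduced and equal. Thus $Y_0=Z_0$ and $\beta_0=e_0$, which proves (3).

In particular, $T_k$ is visible at $y$ from $Z$. So $y$ is not a prefix of $t$, and $z$ is a proper suffix of $v$. □

We next identify the rules that the predictor ought to use. The following notions serve only in the analysis.

The *representative* of a configuration is the first word put into $D$ that has this configuration, with ties broken arbitrarily. At the start of each stage, consider every pair $(\tau,\kappa)$ that has no *reference* yet. If $P$ contains a $\tau$-context $q$ with $e^q(\kappa)\in O^2$, appoint one such word permanently as its reference.

Let $p$ be charged with a missing fault. Let $C(p)$ consist of the configurations with empty stack, and the configurations $jX\gamma$ in which $\gamma$ is a proper suffix of the stack of $\mathrm{conf}(p)$. That stack has height at most $|p|+1$, so $|C(p)|\le n(|p|+2)$.

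Let $d$ be $p$ or the representative of a member of $C(p)$. In the last two items below, $u=da$ is a $\tau$-context. The *intended rules of $p$* are those of the following rules that exist:

- $(d,y,f(dyv))$, for $|y|\le1$;
- $(d,a,\mathcal T_\tau,x,d',\alpha_u,\ \alpha_u^{-1}\alpha_{ux}\alpha_{d'}^{-1})$, where $x=x_{\tau,j}$ and $d'$ represents $\mathrm{conf}(ux)$;
- $(d,a,\mathcal T_\tau,q,\ \alpha_u\alpha_q^{-1},\ e^q(\kappa)^{-1}e^u(\kappa))$, where $q$ is the reference of $(\tau,\kappa)$.

There are at most $g(|p|+3)$ choices of $d$, and at most $3gs(\ell+1)$ intended rules for each.

**Lemma 8.** *At each missing fault $(p,t,Y_*)$, at least one of the following occurs.*

1. *A configuration in $C(p)$ receives its first representative.*
2. *An intended rule of $p$ proposes the correct value at an undefined entry $(d,y)$ with $y\in\mathrm{Suf}(t)$.*
3. *For some $(\tau,\kappa)$ without a reference, a word $p'\in p\,\mathrm{Pref}(t)$ is a $\tau$-context with $e^{p'}(\kappa)\in O^2$.*
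4. *An intended copy rule $(d,a,\mathcal T_\tau,q,\alpha,\omega)$ is blocked at $(d,at')$, where $at'\in\mathrm{Suf}(t)$, although its proposal would be correct. After the repair, $\omega\in J^{-1}J$ and $\alpha_q\in J$, and some $p'\in p\,\mathrm{Pref}(t)$ has $\mathrm{conf}(p')=\mathrm{conf}(da)$ and $\alpha_{p'}\in J$.*

*The cut or copy rule supplied in 2 or 4 satisfies $\alpha_{da}\in O^2$.*

**Proof.** Every $d\in D$ is a prefix of an accepted word whose output is in $O$. This includes $u_0$, to which the first missing fault is charged. Hence $\alpha_d\in O$.

We follow the accepting run on $ptv$. We maintain an undefined entry $(d,y)$ such that $t=t_0y$ and $\mathrm{conf}(d)=\mathrm{conf}(pt_0)\in C(p)$, where $d$ is $p$ or a representative. Initially the entry is $(p,t)$.

The value $f(dyv)$ is $\alpha_d$ followed by a suffix of $Y_*$. So if $|y|\le1$, the intended constant rule exists and 2 holds.

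Otherwise write $y=at'$, and put $u=da$ and $p'=pt_0a$. These words have the same configuration, with some reading mode $\tau$. The word $\alpha_u$ is $\alpha_d$ followed by a factor of $Y_*$, so $\alpha_u\in O^2$. Also $f(ut'v)=\alpha_uZ$ for a suffix $Z$ of $Y_*$. All scans below use $\mathcal T_\tau$.

*Case A: $\mathrm{scan}(\varepsilon;t')\ne\bot$.* By Lemmas 5 and 6(1), no computed test is defined at an open prefix of $t'$. So $t'=t_1t_2$ with $t_1\in E_{\tau,j}$, and the scan stops at or after $t_1$. The word $o(t_1)$ is a factor of $Y_*$. Hence $(\tau,j)$ is represented at the end of the pass. As there is no progress, the witness $x=x_{\tau,j}$ has already been fixed.

Let $w\in\mathrm{Pref}(t_2)$. By Lemma 2, $T_i(t_1w)$ and $T_i(xw)$ are both undefined, or are $o(t_1)\eta$ and $o(x)\eta$ for the same $\eta$. If either is computed, then $\eta\in O$, so the other is computed too by Lemma 5. Thus $\mathrm{scan}(\varepsilon;t')$ and $\mathrm{scan}(x;t_2)$ return the same $z,k$, and their values satisfy $Y_1Y_2^{-1}=o(t_1)o(x)^{-1}$.

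Reading $a$ replaces the top symbol of $\mathrm{conf}(d)$ by at most two symbols, and reading $t_1$ then removes at least one. Hence $\mathrm{conf}(p't_1)\in C(p)$. If this configuration has no representative, 1 holds.

Otherwise let $d'$ be its representative. If $\mathrm{val}(d',t_2)$ is undefined, continue from this entry, whose word is shorter. If it is defined, consider the intended cut rule. Its last constant is $\omega=o(x)\pi\alpha_{d'}^{-1}$, where $\pi$ is written by the erasing moves following the exit. Since $\pi$ is a factor of $Y_*$, the rule exists. It proposes
$$\alpha_u\,o(t_1)\,\pi\,\alpha_{d'}^{-1}f(d't_2v)=f(ut'v).$$
So 2 holds.

*Case B: $\mathrm{scan}(\varepsilon;t')=\bot$.* By Lemma 5, no test is visible from $Z$ at a prefix of $t'$. Take $\kappa=(k,z)$ and $Y$ from Lemma 7. By (3), both $Y$ and $e^{p'}(\kappa)=e^u(\kappa)$ already lie in $O^2$. If $(\tau,\kappa)$ has no reference, 3 holds.

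Otherwise let $q$ be the reference. Applying (4) with $\eta=\beta_k^{-1}e^q(\kappa)$ gives
$$f(qt'v)=\alpha_qZ_q,\qquad Z_q=Y\beta_k^{-1}e^q(\kappa).$$
This value of $f$ lies in $\Omega^3$, so $\mathrm{val}(q,t')$ is defined by (C2). Furthermore,
$$e^q(\kappa)^{-1}e^u(\kappa)=Z_q^{-1}Z\in O^{-1}O.$$
Thus the intended copy rule exists, and its proposal would be $\alpha_uZ$. If it is not blocked, 2 holds. If it is blocked, 4 holds, because the repair puts the factors of $Y_*$ and $\mathrm{val}(q,t')$ into $J$.

In all cases, Proposition 1(4) ensures that the length restriction does not discard a correct proposal. □

**Lemma 9.** *A cut rule supplied by Lemma 8 is never given weight $0$ during the pass.*

**Proof.** Suppose that, at a wrong fault $(d,at')$, the rule makes a proposal using a suffix $t_2$ and scan results $(z,k,Y_1)$ and $(z,k,Y_2)$. Put $u=da$ and
$$\eta=Y_2^{-1}\omega\,\mathrm{val}(d',t_2).$$
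The proposal is $\alpha_uY_1\eta$. The constant $\omega$ is a product of three elements of $O'\cup(O')^{-1}$, so $\eta\in\Omega'$.

By (C1) and Proposition 1(3),
$$f(uxt_2v)=\alpha_u\omega f(d't_2v)=\alpha_uY_2\eta.$$
Both scans stop at clear triples by Lemma 5. Lemma 6(3), applied to $x$ and $t_2$, gives $e^u_{j_k}(zv)=\beta_k\eta$. Applied to $\varepsilon$ and $t'$, it then gives $f(ut'v)=\alpha_uY_1\eta$. So the proposal is correct. □

**Theorem 10.** *If $g\ge n$, Algorithm 1 does not complete all its rounds for $g$.*

**Proof.** By (2), it suffices to show that every completed round makes progress. Suppose that one does not, and take the predictor considered above.

A rule of weight at least $1$ makes every entry at which it proposes a value defined. Hence a rule of positive weight is doubled at most $g$ times in a stage. The rules supplied by Lemma 8 always have positive weight: intended constant rules are correct, copy rules are never given weight $0$, and Lemma 9 covers cut rules.

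Consequently, alternatives 1 and 2 of Lemma 8 account for at most
$$g(|p|+3)\big(1+3g^2s(\ell+1)\big)\le B(p)$$
faults charged to $p$ in one stage. Thus alternative 3 or 4 occurs among the faults charged to the word $p$ that ends the stage. Its word $p'$ is then added to $P$.

After alternative 3, a new pair $(\tau,\kappa)$ has a reference. This accounts for at most $ns\ell$ stages.

For each remaining stage, choose one occurrence of alternative 4. Fix a reference $q$, of mode $\tau$. Let $X_q$ be the set of words $t$ such that, at some fault, $t$ is a proper suffix of the fault's word, $\mathrm{val}(q,t)$ is defined and $\mathrm{scan}_{\mathcal T_\tau}(\varepsilon;t)=\bot$. By Lemma 5, Lemma 7 applies to $q$ and each $t\in X_q$. Fix a resulting class $\kappa(t)$.

A chosen occurrence with reference $q$, context $u=da$ and last constant $\omega$ defines a function on $X_q$:
$$h(t)=\big[f(utv)=\alpha_u\alpha_q^{-1}f(qtv)\,\omega\big].$$
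Let $Y,Z$ be the words of Lemma 7 for $q$ and $t$. Then $\eta=Y^{-1}Z\omega$ lies in $\Omega'$, and (3) and (4) give
$$h(t)=\big[e^u(\kappa(t))=e^q(\kappa(t))\,\omega\big].$$
So $h(t)$ depends only on $\kappa(t)$. All these functions therefore lie in one space of dimension at most $s\ell$ over $\mathbb F_2$.

We claim that they are linearly independent. When a chosen rule is blocked on $t'$, we have $\phi(t')=\sum_i\phi(t_i)$, where the $t_i\in X_q$ are words on which it made wrong proposals in that stage. Thus $h(t')=1$ and $h(t_i)=0$ for all $i$.

Let $h'$ come from an earlier stage with the same reference, with word $p'$ and constant $\omega'$. The current set $I$ contains $(p',\alpha_{p'}\alpha_q^{-1},\omega')$. By Proposition 1(3), (C1) and (C2), this coordinate of $\phi$ equals $h'$ on $t'$ and on every $t_i$. Hence $h'(t')=\sum_ih'(t_i)$. Every earlier function satisfies this relation and $h$ does not, which proves the claim.

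There are at most $ns\ell$ references, and each accounts for at most $s\ell$ stages. The predictor therefore completes at most $n(s\ell+(s\ell)^2)$ stages. This contradicts its overflow. □

### 3.4 Time complexity of the algorithm

We charge for writing queries and reading replies, but not for the teacher's computation. In this subsection $g$ is arbitrary and $G=\max(g,n)$.

The essential point is that the contribution of one predictor to $U$ and $W$ does not depend on the number of words already in the pools.

**Lemma 11.** *There is an absolute constant $c$ with the following property. A predictor with $|u_0|\le\Lambda$, where $\Lambda\ge1$, receives at most $(G\Lambda)^c$ faults in a pass. Its sets $D$ and $S$ have at most $(G\Lambda)^c$ elements, and the words of $D$ have length at most $\Lambda+G^c$.*

**Proof.** There are $G^{O(1)}$ stages, and each increases the maximum length in $P$ by at most $g$. This bounds the lengths in $P$ and $D$, and gives $B(p)\le B$ for some $B=(G\Lambda)^{O(1)}$.

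A stage adds at most $(g+1)(B+1)$ words to $P$ and contains at most $|P|B+1$ missing faults. So $|P|$, $|D|$ and the number of missing faults are $(G\Lambda)^{O(1)}$. By Proposition 1(4), the same holds for $|J|$ and $|I|$.

To count the wrong faults in a stage, multiply the weight of each copy rule by $|I|-\dim K$, and the weight of every other rule by $1$. Let $\Psi\ge0$ be the sum of these products. A wrong fault lowers $\Psi$ by at least $1$.

There are at most $2^g$ rules, so their initial weights sum to at most $1$ and contribute at most $|I|$ to $\Psi$. At a missing fault, the rules proposing the correct value at a given undefined entry have total weight less than $2$, including newly created rules. So the doubling adds at most $2|I||D|(g+1)$ to $\Psi$.

This bounds the number of wrong faults, and hence $|S|$. □

**Theorem 12.** *Let $M$ be a deterministic pushdown transducer of size $n$ and degree at most $s$. Algorithm 1 halts with a TEFS defining $T(M)$. At every point of its run, the time used is at most*
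$$(n+m+s)^{O(s^3)},$$
*where $m$ is the length of the longest counterexample received so far. Each conjecture can be evaluated on an input $w$ in time $(n+m+s)^{O(s^3)}(|w|+1)^{O(1)}$.*

**Proof.** Fix $g$. There are $G^{O(s)}$ passes, and the words of $W$ have length at most $L$. By Lemma 11, each pass increases the maximum length in $U$ by $G^{O(1)}$. So we may take $\Lambda=G^{O(s)}$ throughout. Only one predictor contributes to $U$ and $W$ in each pass, and hence
$$|U|,|W|\le G^{O(s)}.$$

It follows that the numbers of predictors, of counterexamples, and of table entries for each counterexample are $G^{O(s^2)}$.

The pool $O$ consists of factors of true outputs. Each counterexample contributes at most one output for each table entry. Step 4 of a pass contributes at most one for each word of $UW^{s+1}$. By Proposition 1(4),
$$|O|,|\Omega|\le G^{O(s^2)}.$$
A list has $O(s)$ parameters, so there are $G^{O(s^3)}$ lists and rules.

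Tests are evaluated by recursion of depth at most $s$, with at most $s(L+1)+1$ calls at each step. All other operations are enumeration of the sets just bounded, free reduction of words, arithmetic on $O(g)$-bit weights, and Gaussian elimination over $\mathbb F_2$. The length restriction keeps all table values short. Thus a conjecture is evaluated in time $G^{O(s^3)}(|w|+1)^{O(1)}$. The total time for this $g$ is $G^{O(s^3)}$, apart from reading one overlong counterexample.

There is an absolute constant $C$ such that the number of rules is at most $2^g$ whenever $g\ge\max(n,Cs^4)$. Together with Theorem 10, this shows that the algorithm moves on from $g$ only if $g<n$, or $g<Cs^4$, or it has received a counterexample longer than $g$. Thus every value used satisfies $g\le2\max(n,m,Cs^4)$. Summing over these values gives the time bound.

It remains to exclude an infinite run, in which ever longer counterexamples cause $g$ to be doubled forever. For this we adopt the following convention in Algorithm 1. Fix an enumeration of all deterministic pushdown transducers, for instance by reading the binary expansion of $i$ as a description and treating an invalid description as the empty machine. After the $i$-th doubling, make one additional equivalence query with the $i$-th machine, halting on *yes* and discarding any counterexample. Since $i\le\log_2g$, these queries respect all the stated bounds. The target occurs in the enumeration, so there are only finitely many doublings. Each value of $g$ takes finite time, and the algorithm halts only on *yes*. □

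## 4 Conclusion

For each fixed degree, the translations of deterministic pushdown transducers are learnable in polynomial time from membership queries on pairs and equivalence queries with arbitrary counterexamples. These classes together exhaust the DP-translations. They allow strings of different lengths and non-regular domains simultaneously, the two extensions proposed in [13].

The theorem has three limitations. The exponent grows with the degree, and we do not obtain a single polynomial for all deterministic pushdown transducers. The conjectures are efficiently evaluable TEFS's rather than transducers, so the algorithm of [13] remains preferable on DR-translations. Finally, relations with several outputs for one input are covered only when the two strings are read synchronously.

Some restriction on nondeterminism is to be expected. Under standard cryptographic assumptions, even nondeterministic finite automata cannot be predicted in polynomial time with membership queries [2]. Deterministic two-tape pushdown automata, which may read their two strings at different speeds, are a natural next class to study.
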